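# Characterization of Openness and Hölder Metric Regularity of Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex function, metric regularity of the subdifferential is equivalent to uniform quadratic growth. We prove a version of this theorem that needs neither convexity nor a rate. A prox-regular, subdifferentially continuous function on $\mathbb R^n$ has uniform growth at a local minimizer if and only if this point is an isolated critical point and the subdifferential is locally open with totally disconnected fibers. Under these isolation and disconnectedness assumptions, Hölder metric regularity of any order $q>0$ is equivalent to uniform growth of order $1+1/q$. For semialgebraic functions both assumptions follow from openness, and prox-regularity can be weakened to subsmoothness. In $\ell^2$, for prox-regular, subdifferentially continuous functions and assuming isolation only, the equivalence holds for $q>1/2$ and fails for every $q\le 1/2$.

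*Keywords:* Subdifferential, open mapping, Hölder metric regularity, growth condition, prox-regularity

*2020 Mathematics Subject Classification:* 49J52, 49J53, 90C31

## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous, and let $\partial f$ be its limiting subdifferential. The set $(\partial f)^{-1}(v)$ consists of the critical points of $f-\langle v,\cdot\rangle$. We ask how little stability of these sets is enough to force a growth condition on $f$. Our starting point is a theorem of Aragón Artacho and Geoffroy.

**Theorem 1.1 ([1, Theorem 3.6 and Corollary 3.9]).** *Let $f$ be convex and $\bar v\in\partial f(\bar x)$. Metric regularity of $\partial f$ at $\bar x$ for $\bar v$ is equivalent to the following: for some $c>0$, some neighborhood $U$ of $\bar x$ and all $v$ near $\bar v$, the set $(\partial f)^{-1}(v)$ is a singleton $\{x_v\}$ and*
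$$f(x)\ge f(x_v)+\langle v,x-x_v\rangle+c\|x-x_v\|^2\quad\text{for all }x\in U.$$

Nonconvex versions were given by Drusvyatskiy and Lewis [5] and by Drusvyatskiy, Mordukhovich and Nghia [7]. Hölder and more general rates were treated by Zheng and Ng [19] and Zheng and Zhu [20]. These characterizations concern *strong* regularity, in which local uniqueness of the critical points is part of the hypothesis.

Conjecture 4.7 of [7] asserts that, at a local minimizer of a prox-regular and subdifferentially continuous function on $\mathbb R^n$, uniqueness follows from metric regularity. Ouyang and Milzarek [13] recently proved this for definable functions. They pass to the Moreau envelope and apply degree theory to its gradient, which is open with finite fibers. Two older results without rates are also close to ours. Kenderov [10] showed that a lower semicontinuous monotone mapping is single-valued. Ball [3] showed that a $C^1$ function with locally injective gradient and one local supporting hyperplane is strictly convex.

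Our main result, Theorem 3.6, replaces metric regularity by two topological conditions: $\partial f$ is open, and it is light, meaning that its fibers are totally disconnected. It applies in $\mathbb R^n$, at a local minimizer that is an isolated critical point, to subsmooth functions whose subdifferential graph has locally finite $n$-dimensional measure. This class contains all prox-regular, subdifferentially continuous functions. No rate, uniqueness, definability or finiteness of the nearby fibers is assumed. For subsmooth semialgebraic functions, openness at a local minimizer is enough (Corollary 3.8). In the semialgebraic setting this extends the case of the conjecture proved in [13] to every Hölder order and beyond prox-regularity.

In infinite dimensions the rate matters. Theorem 3.10 gives a function on $\ell^2$ with Lipschitz gradient whose only critical point is its minimizer. Its gradient is metrically regular of order $1/2$ there, but is not locally injective. The order $1/2$ is the largest for which this can happen.

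We do not settle the conjecture of [7] at nonisolated critical points, and we do not know whether lightness can be omitted for prox-regular functions on $\mathbb R^n$.

Section 2 contains the definitions. The results are stated and proved in Section 3, which ends with an application to constrained optimization.

## 2. Background material

We write $\mathbb B$ for the closed unit ball, $\mathbb B_a(x)=x+a\mathbb B$, and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$. A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. Throughout, $f$ is proper and lower semicontinuous, and $\bar v\in\partial f(\bar x)$.

**Definition 2.1.** The mapping $\partial f$ is *open around* $(\bar x,\bar v)$ if, for some open neighborhood $W$ of this point, the projection $\pi(x,v)=v$ is an open map from $W\cap\operatorname{gph}\partial f$ to $H$. It is *light around* $(\bar x,\bar v)$ if, for some such $W$, the fibers of this projection are totally disconnected.

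Openness says that every nearby critical point persists under small changes of $v$.

**Definition 2.2.** For $q>0$, the mapping $\partial f$ is *metrically regular of order $q$* at $\bar x$ for $\bar v$ if there is $\kappa>0$ such that
$$d(x,(\partial f)^{-1}(v))\le\kappa\,d(v,\partial f(x))^q\quad\text{for all }(x,v)\text{ near }(\bar x,\bar v).\tag{1}$$

The case $q=1$ is metric regularity. Metric regularity of any order implies openness.

**Definition 2.3.** The function $f$ has *uniform growth* at $\bar x$ for $\bar v$ if there are bounded neighborhoods $U$ of $\bar x$ and $V$ of $\bar v$ and a gauge $\psi$ such that, for each $v\in V$, the set $(\partial f)^{-1}(v)\cap U$ is a singleton $\{x_v\}$ and
$$f(x)\ge f(x_v)+\langle v,x-x_v\rangle+\psi(\|x-x_v\|)\quad\text{for all }x\in U.\tag{2}$$
The growth is *of order $p$* if one can take $\psi(s)=cs^p$ with $c>0$.

We call $\bar x$ an *isolated critical minimizer* for $\bar v$ if it is a local minimizer of $f-\langle\bar v,\cdot\rangle$ and an isolated point of $(\partial f)^{-1}(\bar v)$.

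**Definition 2.4.** The function $f$ is *subsmooth* at $\bar x$ for $\bar v$ if there are $a>0$ and a modulus $\omega$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-\|y-x\|\,\omega(\|y-x\|)\tag{3}$$
whenever $x,y\in\mathbb B_a(\bar x)$ and $v\in\partial f(x)\cap\mathbb B_a(\bar v)$.

This is a localized form of the notions studied in [2, 15]. If $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$ [14, Definitions 13.27 and 13.28], then (3) holds with $\omega(t)=rt/2$ for some $r\ge0$. We use those two properties only through this inequality. On $\mathbb R^n$, the sum of a $C^1$ function and a lower semicontinuous convex function is subsmooth, but need not be prox-regular.

## 3. Characterization of openness and Hölder metric regularity

We use Ekeland's variational principle together with the following case of the sum rule [12, Theorem 2.33]: if $g$ is lower semicontinuous and $y\in\operatorname{dom}g$ is a local minimizer of $g+c\|\cdot-y\|$, then $\partial g(y)\cap c\mathbb B\neq\emptyset$. We also need three classical facts. A *continuum* is a nonempty compact connected set.

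**Theorem 3.1.**

*(i) [17] In a compact metric space, each component is the intersection of a decreasing sequence of clopen sets. Each sequence of continua has a subsequence converging to a continuum in the Hausdorff metric.*

*(ii) [9, 2.10.25] If $\mathcal H^n(\Lambda)<\infty$ and $P:\Lambda\to\mathbb R^{n-1}$ is Lipschitz, then $\mathcal H^1(P^{-1}(u))<\infty$ for almost every $u$.*

*(iii) [8, Lemmas 3.2 and 3.12] Any two points of a continuum $C\subset\mathbb R^m$ with $\mathcal H^1(C)<\infty$ are joined in $C$ by an arc of length at most $\mathcal H^1(C)$.*

We begin with the easy implication.

**Lemma 3.2.** *Suppose that $f$ has uniform growth at $\bar x$ for $\bar v$. Then $\bar x$ is an isolated critical minimizer, $v\mapsto x_v$ is continuous, and $\partial f$ is open and light around $(\bar x,\bar v)$. If $v\mapsto x_v$ is $q$-Hölder near $\bar v$, in particular if the growth is of order $1+1/q$, then (1) holds.*

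**Proof.** Since $x_{\bar v}=\bar x$, the first assertion is clear. Adding two instances of (2) gives
$$2\psi(\|x_v-x_{v'}\|)\le\|v-v'\|\,\|x_v-x_{v'}\|.$$
Thus $v\mapsto x_v$ is continuous, which yields openness and lightness. It is $q$-Hölder when $\psi(s)=cs^{1+1/q}$.

Suppose it is $q$-Hölder with constant $\kappa$ on $\mathbb B_{2\rho}(\bar v)\subset V$. Let $(x,v)$ be so close to $(\bar x,\bar v)$ that $x\in U$, $v\in\mathbb B_\rho(\bar v)$ and $\|x-x_v\|\le\kappa\rho^q$. For $v'\in\partial f(x)$, either $\|v'-v\|\ge\rho$, or $v'\in\mathbb B_{2\rho}(\bar v)$ and $x=x_{v'}$. In both cases $\|x-x_v\|\le\kappa\|v-v'\|^q$. □

In the next three lemmas, $f$ is subsmooth at $\bar x$ for $\bar v$ and $\bar x$ is an isolated critical minimizer. After translating and subtracting an affine function, we assume $\bar x=\bar v=0$ and $f(0)=0$. We always take $a>0$ so small that (3) holds, $f\ge0$ on $a\mathbb B$, and $(\partial f)^{-1}(0)\cap2a\mathbb B=\{0\}$. For $0<b\le a$, set
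$$\Gamma=\operatorname{gph}\partial f\cap(a\mathbb B\times b\mathbb B),\qquad S(v)=\sup\{f(x)-\langle v,x\rangle\mid(x,v)\in\Gamma\}.$$
Thus $S(v)$ is the *highest* critical value of the tilted function. The next lemma gives conditions under which it is also the minimum value.

**Lemma 3.3.** *Suppose that there are moduli $\varphi,\eta$ such that, for all $(x,v)\in\Gamma$ and $v'\in b\mathbb B$,*
$$\text{there is }(x',v')\in\Gamma\text{ with }\|x'-x\|\le\varphi(\|v'-v\|),\tag{4}$$
$$S(v')\ge f(x)-\langle v',x\rangle-\|v'-v\|\,\eta(\|v'-v\|).\tag{5}$$
*Then $f$ has uniform growth at $0$ for $0$. If $\varphi(t)=\kappa t^q$, the growth is of order $1+1/q$.*

**Proof.** *Step 1: $S\le0$.* By (4), every $v\in b\mathbb B$ occurs in $\Gamma$. Also $S(0)=0$. Taking $v'=0$ in (4) and (5), we get
$$\|x\|\le\varphi(\|v\|),\qquad f(x)\le\|v\|\eta(\|v\|)\qquad\text{for }(x,v)\in\Gamma.\tag{6}$$
Hence $S$ is finite and $S(v)\le\|v\|(\eta+\varphi)(\|v\|)$.

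Let $v\in b\mathbb B$, $0<s<t\le1$ and $(x,tv)\in\Gamma$. Since $f(x)\ge0$,
$$f(x)-\langle sv,x\rangle\ge\frac st\big(f(x)-\langle tv,x\rangle\big).$$
Using (5) and taking the supremum over $x$, we obtain
$$\frac{S(tv)}t\le\frac{S(sv)}s+\frac{(t-s)b}{s}\,\eta((t-s)b).$$
Fix $\sigma\in(0,1)$ and sum this inequality over partitions of $[\sigma,1]$ with mesh tending to zero. This gives $S(v)\le S(\sigma v)/\sigma\le b(\eta+\varphi)(\sigma b)$. Letting $\sigma\downarrow0$ proves $S\le0$.

Now let $(x,v)\in\Gamma$ with $\|v\|\le b/2$, and let $0<\rho\le b/2$. Applying (5) with $v'=v-\rho x/\|x\|$ yields
$$\|x\|\le\eta(\rho)+\frac{\langle v,x\rangle-f(x)}\rho.\tag{7}$$
This inequality is trivial when $x=0$.

*Step 2: the subgradient inequality between points of the graph.* Choose successively $\varepsilon\in(0,a/4]$, $\rho\in(0,b/2]$ and $\delta\in(0,\varepsilon]$ such that
$$\omega(2\varepsilon)\le b/16,\qquad\eta(\rho)\le\varepsilon/2,\qquad b\delta/\rho\le\varepsilon/2.$$
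Let $(y,w)\in\Gamma$ with $\|y\|\le\delta$ and $\|w\|\le b/4$. We claim that
$$M:=\sup_{\|v\|\le b/2}\big(S(v)+\langle v,y\rangle\big)\le f(y).\tag{8}$$

We have $0\le M<\infty$. Choose $(x_k,v_k)\in\Gamma$ with $\|v_k\|\le b/2$ such that
$$M_k:=f(x_k)+\langle v_k,y-x_k\rangle\to M,\qquad M_k\ge-b\delta/2.$$
Then $\langle v_k,x_k\rangle-f(x_k)\le b\delta$, so $\|x_k\|\le\varepsilon$ by (7). Adding two instances of (3) gives
$$\langle w-v_k,y-x_k\rangle\ge-\tfrac b8\|y-x_k\|.$$
Put $w_k=w+\frac b4\frac{y-x_k}{\|y-x_k\|}$, with $w_k=w$ if $x_k=y$. Then $\|w_k\|\le b/2$ and
$$\langle w_k-v_k,y-x_k\rangle\ge\tfrac b8\|y-x_k\|.$$
For $t\in(0,1]$, the point $v'=v_k+t(w_k-v_k)$ has norm at most $b/2$. By (5),
$$M\ge S(v')+\langle v',y\rangle\ge M_k+\tfrac{tb}8\|y-x_k\|-tb\,\eta(tb).$$
Thus $\limsup_k\|y-x_k\|\le8\eta(tb)$ for every $t$, and so $x_k\to y$. By (3),
$$M_k\le f(y)+\|y-x_k\|\,\omega(\|y-x_k\|),$$
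which proves (8).

*Step 3: nearby critical points are minimizers.* Put $U=\frac a2\mathbb B$, and choose $\beta>0$ with $5\beta\le b/4$ and $\varphi(5\beta)\le\delta$. Let $\|v\|\le\beta$ and $f_v=f-\langle v,\cdot\rangle$. Suppose that $f_v(y_0)<S(v)$ for some $y_0\in U$. Then
$$f_v(y_0)<0\le\inf_{a\mathbb B}f_v+\beta a.$$
Ekeland's principle gives $y\in\mathbb B_{a/4}(y_0)$ with $f_v(y)\le f_v(y_0)$ that minimizes $f_v+4\beta\|\cdot-y\|$ over $a\mathbb B$. Since $y$ is interior to this ball, there is $w\in\partial f(y)$ with $\|w\|\le5\beta$. By (6), $\|y\|\le\delta$. Then (8) gives $f_v(y)\ge S(v)$, a contradiction. Therefore
$$f(y)\ge f(x)+\langle v,y-x\rangle\quad\text{for }y\in U,\ (x,v)\in\Gamma,\ \|v\|\le\beta.\tag{9}$$
All the points $x$ occurring here lie in $U$, by (6).

*Step 4: growth.* This step combines Kenderov's argument with the usual duality between continuity and growth (compare [20]). Let $(x,v)\in\Gamma$ with $\|v\|\le\beta/2$, let $y\in U\setminus\{x\}$, and let $0\le t\le\beta/2$. Put $v'=v+t(y-x)/\|y-x\|$ and take $x'$ from (4). Using (9) twice,
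$$\begin{aligned}f(y)&\ge f(x)+\langle v,x'-x\rangle+\langle v',y-x'\rangle\\&\ge f(x)+\langle v,y-x\rangle+t\big(\|y-x\|-\varphi(t)\big).\end{aligned}$$
Thus (2) holds with the gauge
$$\psi(s)=\sup_{0\le t\le\beta/2}t(s-\varphi(t)).$$
In particular, $x$ is the unique minimizer of $f_v$ on $U$, so $(\partial f)^{-1}(v)\cap U$ is a singleton.

If $\varphi(t)=\kappa t^q$, choose $\lambda>0$ with $\kappa\lambda\le1/2$ and $(\lambda a)^{1/q}\le\beta/2$. Taking $t=(\lambda s)^{1/q}$ gives $\psi(s)\ge\frac12\lambda^{1/q}s^{1+1/q}$ for $0\le s\le a$. □

**Lemma 3.4.** *If (1) holds, then for all sufficiently small $a$, and then all sufficiently small $b$, condition (4) holds with $\varphi(t)=2\kappa t^q$.*

**Proof.** Let (1) hold on $a\mathbb B\times a\mathbb B$, and let $\kappa b^q+2\kappa(2b)^q<a$. For $(x,v)\in\Gamma$, we have $d(x,(\partial f)^{-1}(0))\le\kappa b^q<a$. Every nonzero critical point is farther than $a$ from $x$, so $\|x\|\le\kappa b^q$. For $v'\in b\mathbb B$, (1) gives $x'\in(\partial f)^{-1}(v')$ with $\|x'-x\|\le2\kappa\|v'-v\|^q$. Then $\|x'\|\le a$. □

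In finite dimensions, condition (5) can be obtained without any rate. The reason is that the part of the graph lying over almost every line has finite length.

**Lemma 3.5.** *Let $H=\mathbb R^n$. Suppose that $\partial f$ is open and light around $(0,0)$, and that its graph has finite $\mathcal H^n$ measure near this point. Then for all sufficiently small $a$, and then all sufficiently small $b$, conditions (4) and (5) hold with some moduli.*

**Proof.** Take $a$ so small that the hypotheses hold on a neighborhood of $a\mathbb B\times a\mathbb B$. By (3), the function $(x,v)\mapsto f(x)$ is bounded on $\operatorname{gph}\partial f\cap(a\mathbb B\times a\mathbb B)$. If $(x_k,v_k)$ is a sequence in this set converging to $(x,v)$, then (3) and lower semicontinuity give $f(x_k)\to f(x)$, whence $v\in\partial f(x)$. So this set is compact and $f$ is continuous on it.

Its only point with $v=0$ is $(0,0)$. Hence, for all small $b\le a/2$, the compact set
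$$\Lambda=\operatorname{gph}\partial f\cap(a\mathbb B\times2b\mathbb B)$$
contains no point with $\|x\|=a$. Consequently $\pi:\Lambda\to2b\mathbb B$ is open for the relative topologies. Below, preimages under $\pi$ are taken in $\Lambda$.

Let $D\subset2b\mathbb B$ be compact and convex, and let $K$ be a nonempty clopen subset of $\pi^{-1}(D)$. Then $\pi:K\to D$ is open and closed, hence onto. Its fibers vary continuously in the Hausdorff metric. Taking $K=\Lambda$ and using uniform continuity proves (4). By Theorem 3.1(i) and compactness, we also obtain Whyburn's property [17]:
$$\text{every component of }\pi^{-1}(D)\text{ projects onto }D.\tag{10}$$

Fix $\varepsilon>0$. There is $\rho\in(0,b)$ such that every continuum in $\Lambda$ whose projection has diameter at most $2\rho$ has diameter at most $\varepsilon$. Otherwise Theorem 3.1(i) would give a continuum of diameter at least $\varepsilon$ in one fiber, contrary to lightness.

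Let $(x,v)\in\Gamma$ and $D=\mathbb B_\rho(v)$. The component of $(x,v)$ in $\pi^{-1}(D)$ has diameter at most $\varepsilon$. It is therefore contained in a clopen subset $K$ of $\pi^{-1}(D)$ all of whose points $(z,w)$ satisfy $\|z-x\|\le2\varepsilon$. The function
$$h(w)=\max\{f(z)-\langle w,z-x\rangle\mid(z,w)\in K\}$$
is continuous on $D$. We claim that it is $2\varepsilon$-Lipschitz.

First let $I=[w_1,w_2]\subset D$ be a segment with $\ell(I):=\mathcal H^1(\pi^{-1}(I))<\infty$. Choose $(z_1,w_1)\in K$ attaining $h(w_1)$. Its component in $\pi^{-1}(I)$ lies in $K$ and projects onto $I$ by (10). By Theorem 3.1(iii), this component contains an arc $(z(s),w(s))$ of length at most $\ell(I)$ from $(z_1,w_1)$ to some point $(z_2,w_2)$.

Parametrize the arc by length. Two applications of (3) give
$$\big|f(z(s'))-f(z(s))-\langle w(s),z(s')-z(s)\rangle\big|\le|s'-s|\big(|s'-s|+\omega(|s'-s|)\big).$$
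Sum over partitions with mesh tending to zero. Since $\|w(s)-w_1\|\le\|w_2-w_1\|$, we obtain
$$|f(z_2)-f(z_1)-\langle w_1,z_2-z_1\rangle|\le\ell(I)\|w_2-w_1\|.$$
It follows that
$$h(w_2)\ge f(z_2)-\langle w_2,z_2-x\rangle\ge h(w_1)-\big(2\varepsilon+\ell(I)\big)\|w_2-w_1\|.$$

Now divide $I$ into $m$ equal segments $I_j$ and apply this estimate to each of them. Since $\sum_j\ell(I_j)\le2\ell(I)$,
$$h(w_2)\ge h(w_1)-\Big(2\varepsilon+\frac{2\ell(I)}m\Big)\|w_2-w_1\|.$$
Letting $m\to\infty$ and exchanging the endpoints gives
$$|h(w_2)-h(w_1)|\le2\varepsilon\|w_2-w_1\|.$$

Apply Theorem 3.1(ii) to $\pi$ followed by the orthogonal projection along a given direction. It shows that every segment in the interior of $D$ has arbitrarily close translates $I$ with $\ell(I)<\infty$. The claim follows by continuity of $h$.

Finally, for $v'\in D\cap b\mathbb B$,
$$S(v')+\langle v',x\rangle\ge h(v')\ge h(v)-2\varepsilon\|v'-v\|\ge f(x)-2\varepsilon\|v'-v\|.$$
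The number $\rho$ does not depend on $(x,v)$, and $f$ and $S$ are bounded on the sets involved. This proves (5) for some modulus $\eta$. □

We can now state the main result.

**Theorem 3.6.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and subsmooth at $\bar x$ for $\bar v\in\partial f(\bar x)$. Suppose that $\operatorname{gph}\partial f$ has finite $\mathcal H^n$ measure near $(\bar x,\bar v)$. The following are equivalent:*

*(i) $\bar x$ is an isolated critical minimizer for $\bar v$, and $\partial f$ is open and light around $(\bar x,\bar v)$;*

*(ii) $f$ has uniform growth at $\bar x$ for $\bar v$.*

*Moreover, for every $q>0$, the function $f$ has uniform growth of order $1+1/q$ if and only if (i) holds with openness replaced by metric regularity of order $q$.*

**Proof.** Lemma 3.2 gives both implications starting from growth. Lemmas 3.5 and 3.3 show that (i) implies (ii). If $\partial f$ is also metrically regular of order $q$, choose $a$ and $b$ small enough for both Lemma 3.4 and Lemma 3.5. Then Lemma 3.3 applies with $\varphi(t)=2\kappa t^q$. □

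**Corollary 3.7.** *The conclusions of Theorem 3.6 hold for every lower semicontinuous function on $\mathbb R^n$ that is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$.*

**Proof.** By (3), nearby points of the graph satisfy $\langle v-v',x-x'\rangle\ge-r\|x-x'\|^2$. Hence
$$\|v-v'+(r+1)(x-x')\|\ge\|x-x'\|.$$
Thus $(x,v)\mapsto v+(r+1)x$ has a Lipschitz inverse on this part of the graph. That part is a Lipschitz image of a bounded subset of $\mathbb R^n$, so it has finite $\mathcal H^n$ measure. □

For semialgebraic functions, isolation and lightness need not be assumed.

**Corollary 3.8.** *Let $f$ be lower semicontinuous and semialgebraic on $\mathbb R^n$, and subsmooth at $\bar x$ for $\bar v$. Let $\bar x$ be a local minimizer of $f-\langle\bar v,\cdot\rangle$. Then $\partial f$ is open around $(\bar x,\bar v)$ if and only if $f$ has uniform growth of some order there. For each $q>0$, metric regularity of order $q$ is equivalent to uniform growth of order $1+1/q$.*

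**Proof.** The graph of $\partial f$ is semialgebraic of dimension at most $n$ [6], so its bounded subsets have finite $\mathcal H^n$ measure [18, Chapter 5]. By the dimension formula and uniform finiteness for semialgebraic families [4], there is $N$ such that $(\partial f)^{-1}(v)$ has at most $N$ points for a dense set of $v$.

Suppose $\partial f$ is open, with $W$ as in Definition 2.1. If a fiber had $N+1$ points in $W$, so would all nearby fibers. Hence all fibers in $W$ are finite. This gives isolation and lightness, and Theorem 3.6 applies.

The resulting map $v\mapsto x_v$ is continuous and semialgebraic on a small closed ball, so it is Hölder by the Łojasiewicz inequality [4]. By Lemma 3.2, $\partial f$ is metrically regular of some order. All the assertions now follow from Theorem 3.6. □

**Remark 3.9.** For convex $f$, openness implies isolation and lightness by Kenderov's argument. Indeed, suppose $x\ne y$ lie in the fiber over $v$, with $(x,v)\in W$. For small $t>0$, the fiber over $v+t(y-x)$ contains a point close to $x$, and this contradicts monotonicity. Thus the case $q=1$ of Corollary 3.7 contains Theorem 1.1 in $\mathbb R^n$. Theorem 3.10(i) below contains it in every Hilbert space.

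Subsmoothness cannot be omitted from Theorem 3.6 or Corollary 3.8. For
$$f(x)=\min\{|x_1|,|x_2|\}+\tfrac12\|x\|^2$$
on $\mathbb R^2$ and small $v$, we have $(\partial f)^{-1}(v)=\{(v_1,0),(0,v_2)\}$. So $\partial f$ is metrically regular at the minimizer, but its inverse has two branches.

We next determine which orders suffice in Hilbert space when lightness is not assumed. Part (i) below is a short consequence of Lemma 3.3. The substance is part (ii).

**Theorem 3.10.**

*(i) Let $f$ be lower semicontinuous on a Hilbert space, and prox-regular and subdifferentially continuous at an isolated critical minimizer $\bar x$ for $\bar v$. If $q>1/2$, then metric regularity of $\partial f$ of order $q$ is equivalent to uniform growth of order $1+1/q$.*

*(ii) There is a function $f$ on $\mathbb R\times\ell^2$ with globally Lipschitz gradient such that $f(0)=0$ and*
$$f(z)\ge\tfrac14\|z\|^2,\qquad\|\nabla f(z)-z\|\le\tfrac18\|z\|\qquad\text{for all }z.$$
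*Its gradient is metrically regular at $0$ for $0$ of every order $q\le1/2$, but is not injective on any neighborhood of $0$. In particular, $0$ is an isolated critical minimizer at which uniform growth fails.*

**Proof of (i).** One implication is Lemma 3.2. For the other, take $x'$ as in Lemma 3.4 and put $t=\|v'-v\|$. By (3),
$$S(v')\ge f(x')-\langle v',x'\rangle\ge f(x)-\langle v',x\rangle-t\big(2\kappa t^q+2r\kappa^2t^{2q-1}\big).$$
Since $q>1/2$, this is (5), and Lemma 3.3 applies. □

**Proof of (ii).** We arrange that a step of length about $r$ into an unused coordinate can change the gradient by about $r^2$ in any direction. The use of such steps is inspired by the counterexamples of Whitney [16] and Kupka [11] to Morse–Sard statements. A cutoff keeps the accumulated perturbation bounded.

*Step 1: construction.* Let $(e_j)$ be the standard basis of $\ell^2$. Put $E_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $E=\bigcup_nE_n$. Call $(r,u)$ *admissible* if $r\in(0,1/2]$ is rational, $u\in E$ has rational coordinates, and $\|u\|\le1$. Choose admissible pairs $(r_j,u_j)$ with $u_j\in E_{j-1}$ such that every admissible pair occurs infinitely often.

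Put $K=320$ and $N=300K^2$. Choose $C^\infty$ functions on $\mathbb R$, in the following order:

- $\theta$, with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\theta'|\le2$;
- $\chi$, with values in $[0,1]$, equal to $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, with $|\chi'|\le5$;
- $\alpha$, with $\alpha(\xi)\ge\xi^2$ and equality outside $[1/8,2]$, with $\alpha\ge N$ on $[1/4,1/2]$ and $\alpha=2$ near $1$;
- $\zeta$, supported in $[1/2,2]$, with $\zeta'(1)=-1$, $|\zeta'|\le1$ and $|\zeta|\le\gamma$.

Here $L=\sup|\alpha''|$, and $\gamma>0$ is chosen so that
$$12\sqrt3\,L\gamma\max\{2,\sup|\theta''|\}\le\tfrac12.\tag{11}$$
A sufficiently narrow bump provides $\zeta$.

For $y\in E$, write $\xi_j=y_j/r_j$ and define
$$m_j(y)=\sum_{i\ge j}r_i^2\alpha(\xi_i),\qquad B(y)=\sum_jr_j^2\zeta(\xi_j)\theta(m_j(y)),$$
$$T(y)=y+K\sum_jr_j^2\chi(\xi_j)u_j.$$
Since $u_j\in E_{j-1}$, the map $T$ is a triangular diffeomorphism of each $E_n$. Set $g=B\circ T^{-1}$ on $E$.

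For $y\in E_n$ and $j>n$, we have $\partial_jB(y)=0$ and $DT(y)e_j=e_j$. Thus the gradient of $g$ at $x\in E_n$ is the same in every $E_m$ with $m\ge n$. We denote it by $\nabla g(x)$ and put
$$\sigma(x)=2g(x)-\langle x,\nabla g(x)\rangle.$$

*Step 2: bounds independent of $n$.* Fix $x=T(y)\in E_n$. Let $J\le n+1$ be the first index with $m_J(y)<3$, and let $\Pi$ be the orthogonal projection onto the coordinates $j\ge J$. Near $y$, the terms of $B$ with $j<J$ vanish. Also $\Pi T=\Pi T\Pi$. Writing $T_J$ for the triangular diffeomorphism $\Pi T$ of $\Pi E_n$, we have
$$g=B\circ T_J^{-1}\circ\Pi\quad\text{near }x.\tag{12}$$

The inequality $m_J(y)<3$ gives
$$\|\Pi y\|^2\le3,\qquad\sum_{\substack{j\ge J\\ \xi_j\ge1/2}}r_j^2\le12,\qquad\sum_{\substack{j\ge J\\ 1/4\le\xi_j\le1/2}}r_j^2\le\frac3N.\tag{13}$$
Hence $|g(x)|\le12\gamma$ and $\|\Pi x\|\le\sqrt3+13K$. Moreover $DT_J(\Pi y)=I+A$, where
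$$Ak=K\sum_{j\ge J}r_j\chi'(\xi_j)k_j\,\Pi u_j,\qquad\|A\|\le5K\sqrt{3/N}=\tfrac12.$$
We also have $\|D^2T_J\|\le K\sup|\chi''|$.

For $j\ge J$,
$$\partial_jB(y)=r_j\zeta'(\xi_j)\theta(m_j)+r_j\alpha'(\xi_j)\sum_{J\le i\le j}r_i^2\zeta(\xi_i)\theta'(m_i).\tag{14}$$
Since $|r_j\alpha'(\xi_j)|\le L|y_j|$, relations (11) and (13) give $\|\nabla B(y)\|\le\sqrt{12}+\frac12<4$. Therefore
$$\nabla g(x)=(I+A^*)^{-1}\nabla B(y),\qquad\|\nabla g(x)\|\le8.\tag{15}$$

For $j\ge J$, we have $\|Dm_j(y)\|\le\sqrt3L$ and $\|D^2m_j(y)\|\le L$. Differentiating $B$ twice and using (13) gives
$$\|D^2B(y)\|\le\sup|\zeta''|+24L+12\gamma\big(3L^2\sup|\theta''|+2L\big).$$
By (12), $D^2g(x)$ is bounded independently of $n$ and $x$. Also $\nabla g(x)=\Pi\nabla g(x)$ and $D^2g(x)=\Pi D^2g(x)\Pi$. Since $\Pi x$ is bounded, the quantities
$$g(x),\quad\sigma(x),\quad\langle x,\nabla g(x)\rangle,\quad D^2g(x),\quad D^2g(x)x,\quad\langle x,D^2g(x)x\rangle\tag{16}$$
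are all bounded independently of $n$ and $x$.

*Step 3: a step into an unused coordinate.* Let $(r,u)$ be admissible, and choose $i>n$ with $(r_i,u_i)=(r,u)$. Put
$$y'=y+re_i,\qquad x'=T(y')=x+re_i+Kr^2u.$$
Each $m_j$ with $j\le i$ increases by $2r^2$. Thus (12) holds near $x'$ in $E_i$ with the same $J$. The operator $A$ is unchanged, since $\chi'(0)=\chi'(1)=0$. We have $A^*e_i=0$, and the range of $A^*$ lies in $\Pi E_n$.

Now evaluate (14) at $y'$. The $i$th component is $-r$, because $\zeta'(1)=-1$, $\alpha'(1)=0$ and $\theta(2r^2)=1$. The components with $n<j<i$ vanish. Those with $J\le j\le n$ change only through the numbers $m_j$. By (11) and (13), this change has norm at most
$$2r^2\big(2\sqrt{12}+\tfrac12\big)\le16r^2.$$
The formula in (15), which is also valid at $x'$, gives
$$\nabla g(x')=\nabla g(x)-re_i+p,\qquad p\in\Pi E_n,\quad\|p\|\le32r^2.$$
In particular,
$$\big\|x'+\nabla g(x')-x-\nabla g(x)-Kr^2u\big\|\le Kr^2/10.\tag{17}$$

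Furthermore, $|g(x')-g(x)|\le49\gamma r^2$ and
$$\langle x',\nabla g(x')\rangle-\langle x,\nabla g(x)\rangle=\langle\Pi x,p\rangle-r^2+Kr^2\langle u,\nabla g(x)+p\rangle.$$
Hence, for a constant $C$ independent of $n,x,r,u$,
$$|\sigma(x')-\sigma(x)|\le Cr^2.\tag{18}$$

*Step 4: homogenization.* On $\mathbb R\times E$, put $h(s,w)=s^2g(w/s)$ for $s\ne0$, and $h(0,w)=0$. With $x=w/s$,
$$\nabla h(s,w)=\big(s\sigma(x),\,s\nabla g(x)\big).$$
The blocks of its second derivative are
$$D^2g(x),\qquad\nabla g(x)-D^2g(x)x,\qquad\sigma(x)-\langle x,\nabla g(x)-D^2g(x)x\rangle.$$
They are uniformly bounded by (15) and (16). Also $h=O(s^2)$ and $\nabla h=O(|s|)$, uniformly in $w$. Thus $h$ has Lipschitz gradient on each $\mathbb R\times E_n$, with a constant independent of $n$. By density, it extends to a function with Lipschitz gradient on $\mathbb R\times\ell^2$.

Enlarge $C$ so that $C\ge8$ and $C$ bounds $|g|$, $|\sigma|$ and the Lipschitz constant of $\nabla h$. Put $\varepsilon=1/(10C)$ and
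$$f(t,w)=\tfrac12t^2+\tfrac12\|w\|^2+h(\varepsilon t,w),\qquad F=\nabla f.$$
For $z=(t,w)\in\mathbb R\times E$ with $s=\varepsilon t\neq0$ and $x=w/s$,
$$F(z)=\big(t+\varepsilon s\sigma(x),\ s(x+\nabla g(x))\big).\tag{19}$$
By continuity, for every $z$,
$$\|F(z)-z\|\le9\varepsilon|t|\le\|z\|/8.\tag{20}$$
Likewise $f(z)\ge\frac12\|z\|^2-C\varepsilon^2t^2\ge\frac14\|z\|^2$.

Choose $i$ with $u_i=0$ and put $x=r_ie_i$. Then $T(x)=x$ and $\nabla g(x)=-x$. Since $g(0)=0$ and $\nabla g(0)=0$, formula (19) gives
$$F(t,\varepsilon tx)=\big(t+\varepsilon^2t\sigma(x),0\big)=F\big(t+\varepsilon^2t\sigma(x),0\big).$$
Letting $t\to0$ shows that $F$ is not injective on any neighborhood of $0$.

*Step 5: regularity of order $1/2$.* Let $z=(t,w)\in\mathbb R\times E$, let $k=(\tau,k')\in\mathbb R\times\ell^2$, and put $\delta=\|k\|>0$. We claim that there is $z'=(t+\tau,w')\in\mathbb R\times E$ with
$$\|F(z')-F(z)-k\|\le\delta/2,\qquad\|z'-z\|\le\sqrt{|t|\delta}+3\delta.\tag{21}$$

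Write $s=\varepsilon t$. If $\delta\ge80|s|$, take $z'=z+\tilde k$, where $\tilde k\in\mathbb R\times E$ is a truncation of $k$ within $\delta/10$ of $k$. By (20), the error in (21) is at most
$$\delta/10+18|s|+9\varepsilon\delta<\delta/2.$$

If $\delta<80|s|=K|s|/4$, choose an admissible pair $(r,u)$ with
$$\delta\le K|s|r^2\le2\delta,\qquad\|Ksr^2u-k'\|\le\delta/100.$$
Apply Step 3 to $x=w/s$ and put $w'=sx'$. By (17), (18) and (19),
$$\|F(t,w')-F(t,w)-(0,k')\|\le\frac\delta{100}+\frac\delta5+\varepsilon C|s|r^2\le\frac\delta4.$$
Replacing $t$ by $t+\tau$ then changes $F$ by $(\tau,0)$, up to an error of at most $C\varepsilon\delta=\delta/10$. Finally,
$$\|z'-z\|\le|s|r+K|s|r^2+\delta\le\sqrt{|t|\delta}+3\delta.$$
This proves (21).

Let $z_0\in\mathbb R\times E$ and $v\in\mathbb R\times\ell^2$ satisfy $\|z_0\|<2$ and $\delta_0:=\|v-F(z_0)\|<1$. Apply (21) repeatedly with $k=v-F(z_j)$, stopping if $k=0$. The residuals satisfy $\delta_j\le2^{-j}\delta_0$, and the first coordinates of the $z_j$ remain bounded by $4$. Hence $\|z_{j+1}-z_j\|\le5\sqrt{\delta_j}$. The sequence converges to a solution of $F(z)=v$, and
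$$d(z_0,F^{-1}(v))\le18\,\|v-F(z_0)\|^{1/2}.$$
By density and continuity, this holds for all $(z_0,v)$ near $(0,0)$. The orders $q<1/2$ follow because the residuals are less than $1$. □

We close with the problem of minimizing $g$ over $Q$, where $g:\mathbb R^n\to\mathbb R$ is $C^1$ and semialgebraic, and $Q$ is closed, convex and semialgebraic. Let $\delta_Q$ be the indicator function and $N_Q$ the normal cone mapping of $Q$. The function $g+\delta_Q$ is subsmooth, with subdifferential $\nabla g+N_Q$. Corollary 3.8 gives the following result, in which $g$ need not be convex and $\nabla g$ need not be Lipschitz.

**Corollary 3.11.** *For such $g$ and $Q$, let $\bar x$ be a local minimizer of $g$ on $Q$. Then $\nabla g+N_Q$ is open around $(\bar x,0)$ if and only if there are $c>0$, $p>1$ and a neighborhood $U$ of $\bar x$ such that, for every small $v$, the inclusion $v\in\nabla g(x)+N_Q(x)$ has exactly one solution $x_v$ in $U$, and*
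$$g(x)\ge g(x_v)+\langle v,x-x_v\rangle+c\|x-x_v\|^p\quad\text{for all }x\in U\cap Q.$$
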